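# Instance-specific Private Release of Nonconvex Training via Jacobian Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to privately release the result of a training run is to add noise calibrated to its worst-case sensitivity. For nonconvex losses, this sensitivity can be exponential in the training time. Black-box mechanisms avoid the worst case: their error is the largest change caused by deleting $k\approx\varepsilon^{-1}\log n$ of the $n$ records actually present. However, they retrain $n^{\Theta(k)}$ times. We show that for smooth training procedures, one run and its derivatives suffice. We give a polynomial-time mechanism that is $\varepsilon$-differentially private on all datasets. It matches the black-box error up to a constant factor and an additive $O(k^2\Lambda^3/n^2)$ whenever $\Lambda\lesssim\sqrt{n/k}$. Here $\Lambda$ is the training time multiplied by the largest norm of a Jacobian between two iterates of the observed run. The guarantee needs no convexity and does not depend on the dimension. Under the randomized Exponential Time Hypothesis, both the additive term and the threshold $\sqrt n$ are optimal for efficient mechanisms, up to logarithmic factors at constant $\varepsilon$. We extend the mechanism to the release of all parameters, and to deep networks with polynomial dependence on depth.

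## 1 Introduction

Suppose that we train a model on a sensitive dataset $S$ of $n$ records and want to publish a quantity $F(S)$ computed from it, such as a prediction or a fitted coefficient. Often no single record has much effect on $F(S)$, so one would expect a small amount of noise to provide differential privacy. For convex losses this can be justified by a worst-case sensitivity bound [Chaudhuri et al., 2011; Zhang et al., 2017]. For nonconvex losses, one unlucky dataset near a saddle point can make the worst-case sensitivity exponential in the training time.

A benchmark that refers only to the data at hand is the *down sensitivity*
$$\mathrm{DS}_k(S)=\max_{|A|\le k}\|F(S)-F(S^{-A})\|,$$
where $S^{-A}$ is $S$ with the records in $A$ deleted. For any real-valued $F$ with a polynomial-size range, Linder et al. [2025] achieve error $\mathrm{DS}_k(S)$ with $k=O(\varepsilon^{-1}\log n)$. Their mechanism evaluates $F$ on $n^{O(k)}$ subsets, and they prove that black-box mechanisms essentially cannot do with fewer.

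A training procedure, however, can be differentiated. We ask when this makes the benchmark achievable in polynomial time, and we answer the question up to logarithmic factors. For a simplified statement, consider $T$ steps of gradient descent with step size $\eta$, on a loss whose first three derivatives are bounded by a constant. Let $F(S)$ be a smooth, bounded, real function of the last iterate, and set
$$\Lambda(S)=(1+\eta T)\max_{s\le t}\left\|\frac{\partial w_t}{\partial w_s}\right\|.$$
The Jacobians are evaluated *only along the run on $S$*.

**Theorem 1.1 (Simplified version of Theorems 6.1 and 7.1).** *Let $k=\Theta(\varepsilon^{-1}\log n)$. There is a polynomial-time $\varepsilon$-differentially private mechanism $\mathcal M$ such that, on every $S$ with $\Lambda(S)\le c\sqrt{n/k}$, with probability $1-1/n$,*
$$|\mathcal M(S)-F(S)|\le 14\,\mathrm{DS}_k(S)+O\!\left(\frac{k^2\Lambda(S)^3}{n^2}\right).$$
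*For $\varepsilon=1$, under the randomized Exponential Time Hypothesis, no polynomial-time mechanism improves the second term by more than logarithmic factors. Once $\Lambda(S)$ may be as large as $\sqrt n\log^2n$, none achieves error below $1/8$, even on datasets with $\mathrm{DS}_k(S)=0$.*

Privacy holds on every dataset, and the mechanism is not told $\Lambda(S)$. Its error is at most $O(k\Lambda/n)$, and is smaller when the records present have little influence. Thus the error achievable in polynomial time jumps from $\widetilde O(n^{-1/2})$ to $\Omega(1)$ as $\Lambda$ crosses $\sqrt n$.

The standard efficient methods do not give such a guarantee. Noisy gradient descent [Bassily et al., 2014; Abadi et al., 2016] perturbs each gradient by a vector of norm at least of order $\sqrt d/(\varepsilon n)$ in dimension $d$, whatever the influence of the records on $F$. Sample-and-aggregate [Nissim et al., 2007; Smith, 2011] trains on small subsamples, whose results need not be close to $F(S)$.

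There are two obstacles. First, a test of whether the run is stable must itself be insensitive to one record. Second, privacy must also cover an *inserted* record, whose influence can far exceed $\mathrm{DS}_k(S)$.

Our technical contributions are:

1. A certificate that overcomes both obstacles and is computed from one run (Theorem 5.3).
2. Mechanisms built on it, for one number and for the whole model (Theorems 6.1 and 6.2).
3. A matching computational lower bound that holds already for plain gradient descent (Theorem 7.1).
4. An extension to deep networks, whose worst-case derivative bounds are exponential in depth (Theorem 8.2).

## 2 Related Work

Smooth sensitivity [Nissim et al., 2007], propose-test-release [Dwork and Lei, 2009] and inverse sensitivity [Asi and Duchi, 2020] are general frameworks for data-dependent noise. Each needs a problem-specific argument to become efficient. The same is true of Lipschitz extensions [Raskhodnikova and Smith, 2015]. Mechanisms that inspect only subsets of the data were developed by Cummings and Durfee [2020], Fang et al. [2022], Kohli and Laskowski [2023] and Linder et al. [2025]. They take superpolynomial time for general functions. Our hardness proof follows Linder et al. in planting a hidden subset and applying group privacy. We must additionally realize the planted function as a well-conditioned run of gradient descent whose code is public.

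The closest efficient results concern particular estimators. Avella-Medina [2021] calibrates noise for M-estimators through influence functions, under nondegeneracy assumptions. Asi et al. [2025] privately certify the stability of convex estimators in order to release a single parameter. Dwork and Feldman [2018] and Lowy and Razaviyayn [2021] use convexity to bound the sensitivity of predictions and of parameters. For neural networks, Wicker et al. [2025] bound smooth sensitivity by propagating parameter bounds through training. We know of no guarantee relating those bounds to the true sensitivity.

Several of our ingredients are known. Influences along a training trajectory were used by Hara et al. [2019]. Clipping at a privately chosen quantile is standard for means [Huang et al., 2021]. Brown et al. [2023] obtain insensitive scores by trading the number of outliers against a sliding threshold, as our score $b_\tau$ does.

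In the study of generalization, Nagarajan and Kolter [2019] and Wei and Ma [2019] observed that the Jacobians between all pairs of layers control one another under perturbation. Lemma 5.1(c) uses the telescoping argument of Wei and Ma. Section 8 uses a twice-differentiable version of their technique of multiplying by soft indicators of these Jacobians.

## 3 Notation

Norms are Euclidean for vectors and operator norms for linear and multilinear maps. A dataset is $S=(z_1,\dots,z_n)\in(\mathcal Z\cup\{\bot\})^n$, where $\bot$ marks an absent record. For $A\subseteq[n]$, the dataset $S^{-A}$ has $\bot$ in the positions of $A$. Two datasets are *neighbors* if one is obtained from the other by deleting one record.

A mechanism is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in E]\le e^\varepsilon\Pr[\mathcal M(S')\in E]+\delta$ for all neighbors and all events $E$. It is $\varepsilon$-DP if $\delta=0$. We take $\varepsilon\le1$.

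**Definition 3.1.** An *$H$-regular program*, for $H\ge1$, starts from a public $w_0$ and computes
$$w_{t+1}=\Phi_t(w_t):=f_t(w_t)+\frac1n\sum_{i=1}^n g_{t,i}(w_t,z_i),\qquad 0\le t<T,$$
where $g_{t,i}(\cdot,\bot)=0$. Its output is $F(S)=w_T$. The states have dimension at most $d$. We require numbers $c_{t,i}$, with $\sum_tc_{t,i}\le H$ for each $i\in\{0,\dots,n\}$, such that:

- $Df_t$ is $c_{t,0}$-Lipschitz;
- for every $z$, the map $g_{t,i}(\cdot,z)$ and its derivative have norm at most $c_{t,i}$, and the derivative is $c_{t,i}$-Lipschitz.

**Example 3.2.** Gradient descent on $\ell_0(w)+\frac1n\sum_i\ell(w;z_i)$ has $f_t(w)=w-\eta\nabla\ell_0(w)$ and $g_{t,i}=-\eta\nabla\ell$. A final data-independent step computes the quantity to be released. If $B\ge1$ bounds the first three derivatives of these functions, then $H=B(1+\eta T)$ works. The same $H$ works for minibatch SGD over whole epochs with a public schedule.

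Along the run on $S$, define
$$J_{t,s}=D\Phi_{t-1}(w_{t-1})\cdots D\Phi_s(w_s),\qquad K(S)=\max_{s\le t}\|J_{t,s}\|,\qquad\Lambda(S)=HK(S).$$
Here $J_{s,s}=I$, so $\Lambda(S)\ge1$. The *influence* of a record $z$ in position $i$ is
$$I_i(z;S)=\frac1n\sum_{t<T}J_{T,t+1}\,g_{t,i}(w_t,z),\qquad I_i(S)=I_i(z_i;S).$$
Its norm is at most $\Lambda(S)/n$. Let $\iota_1(S)\ge\iota_2(S)\ge\cdots$ be the sorted norms $\|I_i(S)\|$, padded with zeros, and let $\Gamma_k=\iota_1+\dots+\iota_k$.

These quantities can be computed with $O(nT)$ evaluations of the maps and their derivatives, $O(nT)$ matrix additions and matrix-vector products, and $O(T^2)$ matrix products and norms. We describe the mechanisms in exact arithmetic. Computing each score below to additive error $1$ would only change constants.

## 4 Overview of Main Results and Proof Techniques

**Certifying the run.** One record moves every iterate by $O(\Lambda/n)$. Every Jacobian $J_{t,s}$ then moves by $O(K\Lambda^2/n)$, because its change is a sum of products of other Jacobians $J_{t',s'}$. So $\Lambda$ changes by a relative amount $O(\Lambda^2/n)$. When $k\Lambda^2\ll n$, it takes about $k$ records to change $\Lambda$ appreciably, which is enough to test it privately.

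**Handling inserted records.** An inserted record can still move $F$ by $\Lambda/n$. We therefore subtract from $F$ the part of each influence that exceeds a threshold $\tau$. The new record then contributes at most $\tau$ to first order.

It also changes each of the other $n-1$ influences by $O(\Lambda^3/n^2)$. Summed over all records this would be too large, but only influences above $\tau$ enter the correction. We certify that there are $O(k)$ of those, and we choose $\tau$ privately.

**The threshold.** A run can amplify the effect of one record to $\xi=\Lambda/n$. A map with bounded second derivative can turn a gap of $\xi$ into a gap of $\xi^2$ while being flat at both ends, so the Jacobians do not register it. A second amplification gives $\Lambda\xi^2=\Lambda^3/n^2$. We hide a satisfiability test in the flat map. If $\Lambda^2>n$, the new gap exceeds the old one, and repeating the construction makes it constant.

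## 5 Certifying a Training Run

Proofs for this section are in Appendix A. We begin with a deterministic perturbation bound.

**Lemma 5.1.** *Let $(\Phi_t)$ and $(\Phi_t')$ be $C^1$ maps, run from the same point, with iterates $w_t,w_t'$ and Jacobians $J_{t,s},J'_{t,s}$. Let $H\ge1$, $K=\max\|J_{t,s}\|$ and $\Lambda=HK$. Suppose that $D\Phi'_t$ is $\nu_t$-Lipschitz with $\sum_t\nu_t\le2H$, and that $\Delta_t=\Phi'_t-\Phi_t$ satisfies*
$$\sum_t\|\Delta_t(w_t)\|\le\alpha H,\qquad\sum_t\|D\Delta_t(w_t)\|\le\alpha H.$$
*If $10\Lambda^2\alpha\le1$, then for all $s\le t$:*

*(a) $\|w'_t-w_t\|\le2\Lambda\alpha$;*

*(b) $\|w'_T-w_T-\sum_{j<T}J_{T,j+1}\Delta_j(w_j)\|\le6\Lambda^3\alpha^2$;*

*(c) $\|J'_{t,s}-J_{t,s}\|\le10\Lambda^2\alpha K$.*

**Lemma 5.2.** *Fix an $H$-regular program and write $\Lambda=\Lambda(S)$.*

*(a) Suppose $10\Lambda^2\le n$. Let $S'$ be obtained by inserting ($\sigma=1$) or deleting ($\sigma=-1$) the record $z$ in position $i$. Put $\gamma=12\Lambda^3/n^2$. Then, for all $j$ and $z'$,*
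$$|\Lambda(S')-\Lambda|\le\frac{10\Lambda^3}{n},\qquad\|F(S')-F(S)-\sigma I_i(z;S)\|\le\frac\gamma2,\qquad\|I_j(z';S')-I_j(z';S)\|\le\gamma.$$

*(b) Suppose $288k\Lambda^2\le n$ and $|A|\le k$. Then the iterates on $S^{-A}$ are within $4k\Lambda/n$ of those on $S$, and*
$$\Big\|F(S^{-A})-F(S)+\sum_{i\in A}I_i(S)\Big\|\le\frac{48k^2\Lambda^3}{n^2}.$$

We now define the certificate. Fix an integer $k\ge1$ and put $m=3k$. For $\tau>0$, let
$$\Lambda_\tau=\min\left\{\Big(\frac n{24m}\Big)^{1/2},\ \Big(\frac{\tau n^2}{24m}\Big)^{1/3}\right\},$$
$$a_\tau(S)=m\Big(\frac{2\Lambda(S)}{\Lambda_\tau}-1\Big)_+,\qquad b_\tau(S)=\min_{j\in\{0,1,\dots\}}\left\{j+m\Big(\frac{2\iota_{j+1}(S)}\tau-1\Big)_+\right\},$$
$$u_\tau(S)=\min\{m,\max\{a_\tau(S),b_\tau(S)\}\}.$$
The score $a_\tau$ measures ill-conditioning, and $b_\tau$ is a soft count of the large influences. Let $\Pi_\tau$ be the projection onto the ball of radius $\tau$. The *corrected output* is
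$$F_\tau(S)=F(S)-\sum_{i=1}^n\big(I_i(S)-\Pi_\tau I_i(S)\big).$$

**Theorem 5.3.** *For all neighbors $S,S'$ and all $\tau>0$, we have $|u_\tau(S)-u_\tau(S')|\le2$. If $u_\tau(S)<m-2$, then also $\|F_\tau(S)-F_\tau(S')\|\le2\tau$.*

The right scale $\tau$ is one at which the certificate begins to succeed.

**Lemma 5.4.** *If $\tau<n^{-2}$, then $u_\tau(S)=m$ for every $S$. Now suppose that $\Lambda=\Lambda(S)$ satisfies $288k\Lambda^2\le n$. Then $u_1(S)=0$. Moreover, if $u_\tau(S)<3k$ and $u_{\tau/2}(S)>k$, then*
$$\|F_\tau(S)-F(S)\|\le3\Gamma_k\qquad\text{and}\qquad\tau\le\max\left\{\frac{4\Gamma_k}k,\ \frac{1152k\Lambda^3}{n^2}\right\}.$$

## 6 Private Release

Let $\mathcal T$ be the set of powers of two in $[n^{-2},1]$, and define
$$q_0(\tau;S)=\max\{u_\tau(S)-2k,\ 2k-u_{\tau/2}(S)\}.$$

**Releasing one number.** Suppose $F$ is real-valued. Given a range $R\ge1$ and a failure probability $\beta$, set $k=1+\lceil4\varepsilon^{-1}\ln(14Rn^2/\beta)\rceil$. The candidates are the pairs $(\tau,y)$ with $\tau\in\mathcal T$ and $y\in\tau\mathbb Z\cap[-R-2,R+2]$. Sample a candidate with probability proportional to $e^{-\varepsilon q/4}$, where
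$$q(\tau,y;S)=\min\left\{k,\ \max\Big\{q_0(\tau;S),\ \frac{|F_\tau(S)-y|}\tau\Big\}\right\},$$
and output $y$.

**Theorem 6.1.** *For every $H$-regular program with real output, this mechanism is $\varepsilon$-DP. If $|F(S)|\le R$ and $\Lambda=\Lambda(S)$ satisfies $288k\Lambda^2\le n$, then with probability at least $1-\beta$,*
$$|y-F(S)|\le\min\left\{14\,\mathrm{DS}_k(S)+\frac{2000k^2\Lambda^3}{n^2},\ \ \frac{11k\Lambda}n\right\}.$$

A standard argument shows that a down-sensitivity term is necessary regardless of running time. Let $\beta<1/2$ and $k'=\lfloor\varepsilon^{-1}\ln\frac1{2\beta}\rfloor$, and let $A$ attain $\mathrm{DS}_{k'}(S)$. Suppose that an $\varepsilon$-DP mechanism had error below $\mathrm{DS}_{k'}(S)/2$ with probability $1-\beta$ on both $S$ and $S^{-A}$. The two success intervals are disjoint, so group privacy would give $\beta\ge e^{-\varepsilon k'}(1-\beta)>\beta$. For $\beta=1/n$ and $R\le n$, we have $k'=\Theta(k)$.

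The same certificate allows the release of a vector, such as the full set of trained parameters.

**Theorem 6.2.** *Let $0<\delta\le1/2$ and $k=2+\lceil8\varepsilon^{-1}\ln((4\log_2n+4)/\delta)\rceil$. Every $H$-regular program has a polynomial-time $(\varepsilon,\delta)$-DP mechanism with the following property. If $\Lambda=\Lambda(S)$ satisfies $288k\Lambda^2\le n$, then with probability at least $1-\delta$ it selects $\zeta$ and $\sigma$ with*
$$\|\zeta\|\le3k\Big(\mathrm{DS}_1(S)+\frac{6\Lambda^3}{n^2}\Big),\qquad\sigma=O\Big(\frac{\sqrt{\log(1/\delta)}}\varepsilon\Big)\Big(\mathrm{DS}_1(S)+\frac{k\Lambda^3}{n^2}\Big),$$
*and outputs a sample of $\mathcal N(F(S)+\zeta,\sigma^2I)$.*

For random data, it is enough that the population dynamics be well conditioned.

**Corollary 6.3.** *Suppose that $g_{t,i}=g_t$ and $c_{t,i}=c_t$ for $i\ge1$, that the records are i.i.d., and that $|F|\le R$. Let $\bar\Lambda$ be defined like $\Lambda$, for the maps $f_t+\mathbb E_zg_t(\cdot,z)$. If*
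$$n\ge\max\{3200\bar\Lambda^4\ln(4dT/\beta),\ 1152k\bar\Lambda^2\},$$
*then the mechanism of Theorem 6.1 has error at most $22k\bar\Lambda/n$ with probability at least $1-2\beta$.*

For fixed $\bar\Lambda$, $R$ and $\varepsilon$, the cost of privacy is therefore $O(\log n/n)$. This is far below the sampling scale $n^{-1/2}$, even in dimension $d=e^{o(n)}$. Proofs for this section are in Appendix B.

## 7 A Matching Computational Lower Bound

The randomized Exponential Time Hypothesis states that 3-SAT on $N$ variables has no bounded-error algorithm running in time $2^{o(N)}$ (see Impagliazzo and Paturi [2001]).

We consider mechanisms that receive a dataset and the code of a gradient descent program as in Example 3.2, with $\eta=1$ and $B$ a sufficiently large absolute constant. Such a mechanism is *efficient* if it runs in time polynomial in $n$, $d$, $T$, and the length and evaluation time of the code.

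**Theorem 7.1.** *Assume the randomized Exponential Time Hypothesis, and let $r=\lceil\log^cn\rceil$ for any constant $c$. There is an absolute constant $C$ such that no efficient $(1,1/n)$-DP mechanism satisfies either of the following guarantees with probability $1-1/n$, for all large $n$ and all programs.*

*(i) The error is less than $(hK)^3/(2n^2)$ whenever $\mathrm{DS}_r(S)=0$, $K(S)\le K$ and $H\le C(h+\log n)$. Here $h=h(n)$ and $K=K(n)$ are any efficiently computable powers of two with $h,K\ge1$ and $hK\le\sqrt n/4$.*

*(ii) The error is less than $1/8$ whenever $\mathrm{DS}_r(S)=0$ and $\Lambda(S)\le\sqrt n\log^2n$.*

*Both statements remain true under the additional promise $|F(S)|\le1$.*

Part (i) shows that the term $H^3K^3/n^2$ in Theorem 6.1 is tight in the training time and in the Jacobian norm separately. The obstruction is purely computational: for $c>1$, the mechanism of Linder et al. [2025] solves our instances in time $n^{O(\log n)}$. The proof is in Appendix C.

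## 8 Application to Neural Networks

For a deep network, the constant $B$ in Example 3.2 can be exponential in depth. It cannot simply be replaced by its value on the training records, because privacy must cover every possible record. Gradient clipping does not suffice for Definition 3.1 either, since it leaves the derivatives of the gradient uncontrolled. We instead switch a record off smoothly wherever the network is ill-conditioned on it.

Consider a network $x_l=\psi_l(x_{l-1},w;z)$ for $1\le l\le L$, with $C^3$ layers, $x_0=0$ and scalar output $\ell(w;z)=x_L$. The input is part of $z$, and $w$ is the displacement of the weights from initialization. Let $D\ge2$ be the total number of units.

Fix $\kappa\ge1$. Call $(w,z)$ *$\kappa$-stable* if $\|w\|$, all $\|x_l\|$, and all $\|\partial x_l/\partial x_j\|$ with $1\le j<l$ are at most $\kappa$.

Let $M\ge1$ bound the first three derivatives of every $\psi_l(\cdot,\cdot;z)$, for all $z$, on the set $\{\|x\|\le3\sqrt L\kappa,\ \|w\|\le3\kappa\}$. This constant concerns one layer at a time. For a layer $\phi((W^0+W)x)$, where $\phi$ acts coordinatewise and has three bounded derivatives, $M=O((\|W^0\|+\sqrt L\kappa)^3)$.

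**Lemma 8.1.** *There are an efficiently computable $C^2$ function $Q(w;z)$ and a number $B=O((L^2\kappa M)^5\log^2D)$, $B\ge1$, with the following properties. We have $Q\le3$ at $\kappa$-stable pairs, and $\|\nabla Q\|\le B$ wherever $Q\le5$. Let $G=\omega(Q)$, where $\omega$ is a fixed $C^2$ function equal to $1$ on $(-\infty,4]$ and to $0$ on $[5,\infty)$. Then $G\ell$, $G\nabla\ell$ and their first two derivatives have norm at most $B$ for all $w$ and $z$.*

**Theorem 8.2.** *Run $T$ steps of gradient descent on $\frac1n\sum_i\ell(w;z_i)$ from $w_0=0$, and let $F(S)=\ell(w_T;z_*)$ for a public query $z_*$. Let $K(S)$ be the largest Jacobian norm of this run, including the output step, and put $\Lambda=B(1+\eta T)K(S)$. There is a polynomial-time mechanism that is $\varepsilon$-DP on all datasets. It satisfies the error bound of Theorem 6.1 whenever $|F(S)|\le R$, $288k\Lambda^2\le n$, and the pairs $(w_t,z_i)$ and $(w_T,z_*)$ met in the run on $S$ are $\kappa$-stable.*

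Here $F$ and $\mathrm{DS}_k$ refer to ordinary, unmodified gradient descent. The additive term is polynomial in depth and training time, and polylogarithmic in width. Like a clipping norm, $\kappa$ affects accuracy but not privacy. Proofs are in Appendix D.

## 9 Conclusion

For smooth training procedures, the error of superpolynomial-time black-box mechanisms can be matched using one run and its Jacobians. The price of efficiency is $\widetilde\Theta(\Lambda^3/n^2)$ below $\Lambda\approx\sqrt n$, and at least a constant above it.

The results do not cover ReLU activations, and we make no empirical claim about the size of $\Lambda$ in large-scale training. Our hard instances have only three uniformly bounded derivatives. It remains open whether more smoothness moves the threshold.

## A Missing Proofs for Section 5

**Proof of Lemma 5.1.** Let $e_t=w'_t-w_t$. Expanding $\Phi'_t$ at $w_t$ gives
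$$e_{t+1}=D\Phi_t(w_t)e_t+\Delta_t(w_t)+r_t,\qquad\|r_t\|\le\|D\Delta_t(w_t)\|\,\|e_t\|+\tfrac12\nu_t\|e_t\|^2.$$
Since $e_0=0$, we have $e_t=\sum_{s<t}J_{t,s+1}(\Delta_s(w_s)+r_s)$. The terms involving $\Delta_s$ contribute at most $\Lambda\alpha$. If (a) holds for all $s<t$, the other terms contribute at most
$$K(2H\Lambda\alpha^2+4H\Lambda^2\alpha^2)\le6\Lambda^3\alpha^2\le\Lambda\alpha.$$
This proves (a) by induction, and the same estimate gives (b).

For (c), let $E_j=D\Phi'_j(w'_j)-D\Phi_j(w_j)$. Then $\|E_j\|\le\nu_j\|e_j\|+\|D\Delta_j(w_j)\|$, so $\sum_j\|E_j\|\le5H\Lambda\alpha$. Telescoping gives
$$J'_{t,s}-J_{t,s}=\sum_{j=s}^{t-1}J_{t,j+1}E_jJ'_{j,s}.$$
Hence $x=\max_{s\le t}\|J'_{t,s}-J_{t,s}\|$ satisfies $x\le5\Lambda^2\alpha(K+x)$. As $5\Lambda^2\alpha\le1/2$, we get $x\le10\Lambda^2\alpha K$. ∎

**Proof of Lemma 5.2.** (a) Apply Lemma 5.1 with
$$\Delta_t=\frac\sigma ng_{t,i}(\cdot,z),\qquad\alpha=\frac1n,\qquad\nu_t=c_{t,0}+\frac1n\sum_{j=1}^nc_{t,j}.$$
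Parts (c) and (b) of that lemma give the first two bounds. For the third, write each summand of the difference as $(J'-J)g(w')+J(g(w')-g(w))$. Summing over $t$ gives at most
$$\frac Hn\cdot\frac{10\Lambda^2K}n+K\cdot\frac Hn\cdot\frac{2\Lambda}n\le\frac{12\Lambda^3}{n^2}.$$

(b) Delete the records of $A$ one at a time, obtaining $S=S_0,S_1,\dots$. As long as $\Lambda(S_l)\le2\Lambda$, part (a) applies to $S_l$ and gives $\Lambda(S_{l+1})\le\Lambda(S_l)+80\Lambda^3/n$. Since $80k\Lambda^2\le n$, the bound $\Lambda(S_l)\le2\Lambda$ holds throughout. By Lemma 5.1(a), each deletion moves the iterates by at most $4\Lambda/n$.

Suppose the step from $S_l$ deletes position $i$. Then $F(S_{l+1})-F(S_l)$ is within $48\Lambda^3/n^2$ of $-I_i(S_l)$, which is within $96l\Lambda^3/n^2$ of $-I_i(S)$. Finally, $\sum_{l<k}(48+96l)=48k^2$. ∎

**Proof of Theorem 5.3.** By symmetry, for the first claim it suffices to show $u_\tau(S')\le u_\tau(S)+2$. This is trivial if $u_\tau(S)=m$. Otherwise $a_\tau(S)<m$, so $\Lambda:=\Lambda(S)<\Lambda_\tau$. Thus
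$$\Lambda^2\le\frac n{24m},\qquad\gamma=\frac{12\Lambda^3}{n^2}\le\frac\tau{2m},$$
and Lemma 5.2(a) applies. It gives
$$a_\tau(S')-a_\tau(S)\le\frac{2m}{\Lambda_\tau}\cdot\frac{10\Lambda^3}n\le1.$$

Let $i$ be the position in which the datasets differ. Every other influence moves by at most $\gamma$. So at most $j+1$ influences of $S'$ have norm greater than $\iota_{j+1}(S)+\gamma$, which means $\iota_{j+2}(S')\le\iota_{j+1}(S)+\gamma$. Take the minimizing $j$ in $b_\tau(S)$ and use $j+1$ in $b_\tau(S')$. This gives
$$b_\tau(S')\le b_\tau(S)+1+2m\gamma/\tau\le b_\tau(S)+2,$$
and the first claim follows.

Now suppose $u_\tau(S)<m-2$. Then $b_\tau<m$ on both datasets. On each, some $j\le m-1$ therefore has $\iota_{j+1}<\tau$, so each has at most $m-1$ influences of norm at least $\tau$.

Let $S^+$ be the dataset that contains the record in position $i$, and let $S^-$ be the other. By Lemma 5.2(a), $F(S^+)-F(S^-)=I_i(S^+)+e$ with $\|e\|\le3\gamma/2$. The map $V(x)=x-\Pi_\tau x$ is $1$-Lipschitz and vanishes on the ball of radius $\tau$. Since $I_i(S^-)=0$,
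$$F_\tau(S^+)-F_\tau(S^-)=\Pi_\tau I_i(S^+)+e-\sum_{j\ne i}\big[V(I_j(S^+))-V(I_j(S^-))\big].$$
The sum has at most $2(m-1)$ nonzero terms, each of norm at most $\gamma$. The right side therefore has norm at most $\tau+2m\gamma\le2\tau$. ∎

**Proof of Lemma 5.4.** If $\tau<n^{-2}$, then $\Lambda_\tau<1\le\Lambda(S)$, so $a_\tau\ge m$.

Assume $288k\Lambda^2\le n$, which is the same as $(n/24m)^{1/2}\ge2\Lambda$. Then $n^2/(24m)\ge4\Lambda^2n\ge8\Lambda^3$. Hence $\Lambda_1\ge2\Lambda$ and $a_1=0$. Also $\iota_1\le\Lambda/n\le1/2$, so $b_1=0$.

If $u_\tau<m$, fewer than $3k$ influences have norm above $\tau$. Therefore $\|F_\tau-F\|\le\Gamma_{3k}\le3\Gamma_k$.

If $u_{\tau/2}>k$, there are two cases.

- If $b_{\tau/2}>k$, the choice $j=k$ shows that $\tau<4\iota_{k+1}\le4\Gamma_k/k$.
- If $a_{\tau/2}>k$, then $\Lambda_{\tau/2}<2\Lambda$. The first term in the definition of $\Lambda_{\tau/2}$ is at least $2\Lambda$, so $\tau n^2/(48m)<8\Lambda^3$. That is, $\tau<1152k\Lambda^3/n^2$. ∎

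## B Missing Proofs for Section 6

**Proof of Theorem 6.1.** *Privacy.* Fix a candidate and neighbors $S,S'$. If $q(S)\ge k-2$, then $q(S')\le k\le q(S)+2$. Otherwise $u_\tau(S)<m-2$, and Theorem 5.3 shows that both $q_0$ and $|F_\tau-y|/\tau$ change by at most $2$. So $q$ has sensitivity $2$, and Fact E.1 gives $\varepsilon$-DP.

*Accuracy.* Let $\tau^*$ be the smallest element of $\mathcal T$ with $u_{\tau^*}\le2k$. By Lemma 5.4 it exists and satisfies $u_{\tau^*/2}>2k$. Hence $q_0(\tau^*)\le0$. The same lemma gives $|F_{\tau^*}-F|\le3k\Lambda/n\le1$. Rounding $F_{\tau^*}$ to the grid therefore produces a candidate with $q\le1/2$.

There are at most $\sum_{\tau\in\mathcal T}7R/\tau\le14Rn^2$ candidates. By Fact E.1, the sampled candidate has $q<k$ with probability at least $1-\beta$. In that event $u_\tau<3k$, $u_{\tau/2}>k$ and $|y-F_\tau|<k\tau$. Lemma 5.4 yields
$$|y-F(S)|\le7\Gamma_k+\frac{1152k^2\Lambda^3}{n^2}.\tag{1}$$
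Since $\Gamma_k\le k\Lambda/n$ and $288k\Lambda^2\le n$, this is at most $11k\Lambda/n$.

For the other bound, split the $k$ influences of largest absolute value by sign, and apply Lemma 5.2(b) to each part. This gives $\Gamma_k\le2\,\mathrm{DS}_k(S)+96k^2\Lambda^3/n^2$. Substitute into (1). ∎

**Proof of Theorem 6.2.** Add to $\mathcal T$ a candidate $\tau=2$, for which we redefine $u_2\equiv0$. Sample $\tau$ with probability proportional to $e^{-\varepsilon q_0/8}$. This step is $\varepsilon/2$-DP. If $\tau=2$, refuse to answer. Otherwise output a sample of
$$\mathcal N(F_\tau(S),\sigma^2I),\qquad\sigma=\frac{4\tau}\varepsilon\sqrt{2\ln(2.5/\delta)}.$$

On *every* dataset, the smallest candidate with $u_\tau\le2k$ has $q_0\le0$. There are at most $2\log_2n+2$ candidates. So with probability at least $1-\delta/2$, the sampled $\tau$ is *good for $S$*, meaning that $q_0(\tau;S)<k-2$.

Fix neighbors $S,S'$ and an event $E$. Let $p_S(\tau)$ be the probability of selecting $\tau$, and let $P_{S,\tau}$ be the law of the output given $\tau$. If $\tau$ is good for $S$, then
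$$P_{S,\tau}(E)\le e^{\varepsilon/2}P_{S',\tau}(E)+\delta/2.$$
For $\tau=2$ this is trivial, and otherwise it follows from Theorem 5.3 and Fact E.2. Hence
$$\Pr[\mathcal M(S)\in E]\le\delta+e^{\varepsilon/2}\sum_\tau p_S(\tau)P_{S',\tau}(E)\le\delta+e^\varepsilon\Pr[\mathcal M(S')\in E].$$

If $288k\Lambda^2\le n$, then $u_1=0$, so $\tau=2$ is not good. Lemma 5.4 applies to every good $\tau$. It bounds both $\tau$ and $\zeta=F_\tau-F$ in terms of $\Gamma_k$. Lemma 5.2(a) gives $\Gamma_k\le k(\mathrm{DS}_1(S)+6\Lambda^3/n^2)$, which finishes the proof. ∎

**Proof of Corollary 6.3.** Use Lemma 5.1 with the population maps as $\Phi_t$ and the empirical maps as $\Phi'_t$. The population iterates are deterministic. So $\Delta_t(w_t)$ and $D\Delta_t(w_t)$ are averages of $n$ independent centered terms of norm at most $2c_t$.

Put $\alpha=\sqrt{32\ln(4dT/\beta)/n}$. By Fact E.4 and a union bound, with probability at least $1-\beta$ both averages have norm at most $\alpha c_t$ for every $t$. The assumption on $n$ gives $10\bar\Lambda^2\alpha\le1$, so Lemma 5.1(c) yields $\Lambda(S)\le2\bar\Lambda$. Now apply Theorem 6.1. ∎

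## C Missing Proofs for Section 7

**Proof of Theorem 7.1.**

*Encoding.* Take a 3-CNF formula on $N$ variables. Let $j$ be the least integer with $j\lfloor\sqrt j\rfloor\ge N$. Put $\mu=\lfloor\sqrt j\rfloor$ and $n=4^j$, so that $n=2^{O(N^{2/3})}$. Throughout, $N$ is large.

Fix $\mu$ disjoint blocks of $2^j$ positions in $[n]$. A set with one position in each block encodes $\mu j\ge N$ bits, and hence an assignment. Call $A\subseteq[n]$ *accepted* if $|A|\le r+\mu$ and $A$ contains a set that encodes a satisfying assignment. Acceptance can be decided by checking at most $(r+\mu)^\mu=n^{o(1)}$ assignments.

Let $\mathcal Z$ consist of the standard basis vectors of $\mathbb R^n$, and let $S=(\mathbf e_1,\dots,\mathbf e_n)$. In case (i), put $\Delta=(hK)^3/n^2$. In case (ii), put $h=1$, $K=2\sqrt n$ and $\Delta=1/4$. We construct a gradient descent program such that
$$F(S^{-A})=\Delta\cdot\mathbf 1[A\text{ is accepted}],\qquad K(S^{-A})\le K\qquad\text{for all }|A|\le r+\mu.\tag{2}$$

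*The objective.* Fix a $C^3$ piecewise polynomial $\chi$ with rational coefficients, equal to $1$ on $[-\frac1{10},\frac1{10}]$ and to $0$ outside $[-\frac15,\frac15]$. Let $\theta(a)=a\chi(a)$, and define
$$P(y)=\sum_{A\text{ accepted}}\chi(\|y-\mathbf 1_A\|^2),\qquad y\in\mathbb R^n.$$
The summands have disjoint supports, so $P$ and its first three derivatives are bounded by an absolute constant. They can be evaluated in polynomial time by rounding $y$. Near $\mathbf 1_A$, the function $P$ is constant and equals $\mathbf 1[A\text{ is accepted}]$.

The parameter is $w=(s,x,v_1,v_2,\dots)$, where $x\in\mathbb R^n$ and the other entries are scalars. It starts at $0$. For potentials $U_t$ chosen below, let
$$\ell_0(w)=-s-\sum_t\chi(s-t)\,U_t(x,v),\qquad\ell(w;z)=\sum_{t=0}^{h-1}\chi(s-t)\,\theta(\langle z,x\rangle).$$
Near integer values of $s$, each factor $\chi(s-t)$ is constant. Hence $s=t$ at step $t$, and only $U_t$ is active then. The records act only in the first $h$ steps.

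Fix $A$ with $|A|\le r+\mu$, and put $\xi_0=hK/n\le2/\sqrt n$. The run on $S^{-A}$ has the following phases.

1. **Read.** For $h$ steps, use $U_t=\theta(\langle\mathbf 1,x\rangle/n)$. All arguments of $\theta$ stay in $(-\frac1{10},\frac1{10})$, where $\theta$ is the identity. Each step adds $\frac1n\mathbf 1-\frac1n\sum_{i\notin A}\mathbf e_i=\frac1n\mathbf 1_A$ to $x$.

2. **Amplify.** For $\log_2K$ steps, use $U_t=\theta(\|x\|^2)/2$. Each step doubles $x$, because $\|x\|^2\le\xi_0^2|A|<\frac1{10}$. At the end, $x=\xi_0\mathbf 1_A$.

3. **Decide.** For $h$ steps, use $U_t=\xi_0^3\,\theta(v_1/\xi_0)\,P(x/\xi_0)$. Each step leaves $x$ fixed and adds $\xi_0^2\,\mathbf 1[A\text{ is accepted}]$ to $v_1$. This uses $v_1/\xi_0\le h\xi_0\le\frac1{16}$.

4. **Amplify.** Double $v_1$ for $\log_2K$ steps, using $U_t=\theta(v_1^2)/2$. Then $v_1=\xi_1\mathbf 1[A\text{ is accepted}]$, where $\xi_1=(hK)^3/n^2$.

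In case (i), the program outputs $v_1$.

In case (ii), continue as follows for $l=1,2,\dots$. Take one step with
$$U_t=\xi_l^3\,\theta(v_{l+1}/\xi_l)\,\chi(v_l/\xi_l-1),$$
which sets $v_{l+1}=\xi_l^2\,\mathbf 1[A\text{ is accepted}]$. Then double $v_{l+1}$ for $\log_2K$ steps. The new amplitude is $\xi_{l+1}=K\xi_l^2$. Since $K\xi_0=4$, we have $K\xi_l=4^{2^l}$. All amplitudes are powers of two, so within $O(\log\log n)$ rounds some doubling brings the amplitude to exactly $1/4$. End the schedule there and output that coordinate. The schedule does not depend on $A$.

*Regularity and conditioning.* Every $U_t$ and its first three derivatives are bounded by an absolute constant. For the rescaled potentials, this holds because the $i$-th derivative of $\xi^3U(\cdot/\xi)$ carries the factor $\xi^{3-i}\le1$. The factors $\chi(s-t)$ have disjoint supports. Hence $\ell_0$ and $\ell$ have three derivatives bounded by an absolute constant $B$. It follows that $H=O(h+\log n)$ in case (i), and $H=O(\log n\log\log n)$ in case (ii).

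In a doubling step, the Jacobian is $2I$ on the doubled block and $I$ elsewhere. In every other gradient step, the objective is affine near the iterate, so the Jacobian is $I$. Each block is doubled at most $\log_2K$ times, and the output map has norm $1$. This proves (2). In case (ii) it also gives $\Lambda(S^{-A})\le\sqrt n\log^2n$.

*The reduction.* Suppose that $\mathcal M$ satisfies guarantee (i) or (ii), and let $E=(\Delta/2,\infty)$.

If the formula is unsatisfiable, no set is accepted. By (2), $F(S)=0$ and $\mathrm{DS}_r(S)=0$. Therefore $\Pr[\mathcal M(S)\in E]\le1/n$.

If it is satisfiable, let $A$ encode a satisfying assignment, so that $|A|=\mu$. Every superset of $A$ with at most $r$ further elements is accepted. By (2), $F(S^{-A})=\Delta$ and $\mathrm{DS}_r(S^{-A})=0$. Therefore $\Pr[\mathcal M(S^{-A})\in E]\ge1-1/n$. Fact E.3 then gives
$$\Pr[\mathcal M(S)\in E]\ge e^{-\mu}(1-1/n)-\mu/n\ge n^{-1/4}.$$

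Run $\mathcal M(S)$ independently $\sqrt n$ times, and declare the formula satisfiable if some output lies in $E$. This errs with probability $o(1)$ and takes time $\mathrm{poly}(n)=2^{O(N^{2/3})}$, contradicting the hypothesis. ∎

## D Missing Proofs for Section 8

**Proof of Lemma 8.1.** Fix $z$. Stack the layers as $X=(x_1,\dots,x_L)$ and write $X=\Psi(X,w)$. The matrix $N=\partial_X\Psi$ is strictly block lower triangular. So $\mathcal R=(I-N)^{-1}$ exists everywhere, and its blocks are the Jacobians $\partial x_l/\partial x_j$. Put $p=\lceil\log_2D\rceil$ and $Y=\mathcal R/(2L\kappa)$, and define
$$Q=\frac{\|w\|^2}{\kappa^2}+\frac{\|X\|^2}{L\kappa^2}+\operatorname{tr}\big((Y^\top Y)^p\big).$$
This is a $C^2$ function of $w$. At a $\kappa$-stable pair, $\mathcal R$ is a sum of $L$ block diagonals, each of norm at most $\kappa$. Hence $\|Y\|\le1/2$ and $Q\le2+D4^{-p}\le3$.

Now consider a point with $Q\le5$. There $\|w\|\le3\kappa$, $\|X\|\le3\sqrt L\kappa$ and $\|\mathcal R\|\le5L\kappa$. The first three derivatives of $\Psi$ have norm at most $\sqrt LM$. Thus $\rho=5L^2\kappa M$ bounds $\|\mathcal R\|\,\|D^j\Psi\|$ for $j=1,2,3$.

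Write $Z=(X,w)$. Let subscripts $a,b,c$ denote derivatives in $w$ along unit directions. Differentiating $X=\Psi(Z)$ gives
$$X_a=\mathcal R\,\partial_w\Psi\,w_a,\qquad X_{ab}=\mathcal R\,D^2\Psi[Z_a,Z_b],$$
$$X_{abc}=\mathcal R\big(D^3\Psi[Z_a,Z_b,Z_c]+D^2\Psi[Z_{ab},Z_c]+D^2\Psi[Z_{ac},Z_b]+D^2\Psi[Z_{bc},Z_a]\big).$$
These have norms $O(\rho)$, $O(\rho^3)$ and $O(\rho^5)$. The same bounds hold for the derivatives of $\ell=x_L$.

The matrices $N_a$ and $N_{ab}$ are restrictions of $D^2\Psi[Z_a,\cdot]$ and $D^3\Psi[Z_a,Z_b,\cdot]+D^2\Psi[Z_{ab},\cdot]$. Therefore $\|\mathcal RN_a\|=O(\rho^2)$ and $\|\mathcal RN_{ab}\|=O(\rho^4)$. Since
$$Y_a=\mathcal RN_aY,\qquad Y_{ab}=(\mathcal RN_{ab}+\mathcal RN_a\mathcal RN_b+\mathcal RN_b\mathcal RN_a)Y,$$
we obtain $\|Y_a\|=O(\rho^2)$ and $\|Y_{ab}\|=O(\rho^4)$.

Let $\|\cdot\|_{2p}$ be the Schatten norm. We have $\|Y\|_{2p}^{2p}\le5$ and $\|\cdot\|_{2p}\le D^{1/(2p)}\|\cdot\|\le\sqrt2\|\cdot\|$. By Hölder's inequality, the first and second derivatives of the trace term are at most
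$$10p\|Y_a\|_{2p}\qquad\text{and}\qquad10p\|Y_{ab}\|_{2p}+20p^2\|Y_a\|_{2p}\|Y_b\|_{2p}.$$
The two quadratic terms of $Q$ have first derivatives $O(\rho)$ and second derivatives $O(\rho^3)$. Hence $|Q_a|=O(p\rho^2)$ and $|Q_{ab}|=O(p^2\rho^4)$.

We also have $|\ell|\le\rho$. The product rule now bounds $G\ell$, $G\nabla\ell$ and their first two derivatives by $O(p^2\rho^5)$ on $\{Q\le5\}$. On the open set $\{Q>5\}$ they vanish. ∎

**Proof of Theorem 8.2.** Replace each gradient $\nabla\ell$ by $G\nabla\ell$, and replace the output by $(G\ell)(w_T;z_*)$. By Lemma 8.1, the modified program is $H$-regular with $H=B(1+\eta T)$. Apply the mechanism of Theorem 6.1 to it. This is $\varepsilon$-DP on all datasets.

Under the stability assumption, $Q\le3$ at every pair met in the ordinary run on $S$, so $G=1$ in a neighborhood of each such pair. The two programs therefore have the same iterates, Jacobians and output on $S$.

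Now let $|A|\le k$. By Lemma 5.2(b), the modified iterates on $S^{-A}$ are within $4k\Lambda/n$ of those on $S$. Along the segment between corresponding iterates, $\|\nabla Q\|\le B\le\Lambda$ as long as $Q\le5$. So $Q$ increases by at most $4k\Lambda^2/n<1$ and stays below $4$. Thus $G=1$ throughout the modified run on $S^{-A}$, which is therefore the ordinary run. The two programs have the same $\mathrm{DS}_k(S)$, and the error bound follows. ∎

## E Toolbox

**Fact E.1** (McSherry and Talwar, 2007). Suppose that a score $q$ on a finite set $\mathcal C$ changes by at most $2$ between neighbors. Sampling with probability proportional to $e^{-\varepsilon q/4}$ is $\varepsilon$-DP. The sample has $q\ge\min q+s$ with probability at most $|\mathcal C|e^{-\varepsilon s/4}$.

**Fact E.2** (Dwork and Roth, 2014, Theorem A.1). Let $\varepsilon<1$, $\|x-x'\|\le s$ and $\sigma\ge s\sqrt{2\ln(1.25/\delta)}/\varepsilon$. Then $\mathcal N(x,\sigma^2I)(E)\le e^\varepsilon\mathcal N(x',\sigma^2I)(E)+\delta$ for every event $E$.

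**Fact E.3** (Group privacy). If $\mathcal M$ is $(\varepsilon,\delta)$-DP and $|A|=\mu$, then iterating the definition gives
$$\Pr[\mathcal M(S^{-A})\in E]\le e^{\mu\varepsilon}\big(\Pr[\mathcal M(S)\in E]+\mu\delta\big).$$

**Fact E.4** (Tropp, 2012, Theorem 1.3, applied to the self-adjoint dilation). Let $X_1,\dots,X_n$ be independent centered matrices with at most $d$ rows and columns, and suppose $\|X_i\|\le2c$. Then
$$\Pr\Big[\Big\|\frac1n\sum_iX_i\Big\|>\alpha c\Big]\le2d\,e^{-n\alpha^2/32}.$$
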